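# FALSE MINIMA IN MINIMUM DIVERGENCE ESTIMATION OF THE TWO-STATE MODEL OF CONDITIONAL INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The model with two finite-valued features, independent in each of two hidden states, is considered. Schlesinger showed that if the data obey this model, then every stable point of the likelihood is either a degenerate solution or a global maximum. We show that this property characterizes the likelihood. Among real-analytic divergences that are sums over the cells of a probability table and have positive curvature at an exact fit, only multiples of the Kullback–Leibler divergence have it, even on 3×3 tables. In the two-parameter alpha-beta family, every member other than the Kullback–Leibler divergence has a false strict local minimum for some positive data from the model. For every power divergence of order 0<α<1, including the Hellinger distance, we construct such an n×n table with at least $2^{n-2}-1$ false minima. Each of them fits almost as badly as the best model with independent features, or worse.

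## 1. Description of the model and of the criteria

An object has two observable features $x\in X$, $y\in Y$ and a hidden state $k\in\{1,2\}$. The sets $X$ and $Y$ are finite. In each state the features are independent, so that

$$p(x,y)=\sum_{k}p(k)\cdot p(x/k)\cdot p(y/k). \tag{1}$$

A distribution of the features will be written as a table $P=(P_{ij})$. A positive table of the form (1) has either rank one, which means that the features are independent, or rank two. Let $\mathcal M$ be the manifold of all positive tables of rank two with total 1.

Every table in $\mathcal M$ has the form (1), as is well known [3]. Indeed, the conditional distributions $p(\cdot/x)$ lie on a line, and the two extreme ones may be taken as $p(\cdot/k)$. In this representation each state has an ideal representative, that is, a value of $x$ that occurs only in this state. So all data constructed below satisfy the identifiability assumptions of [1]. Also, $\mathcal M$ is open in the set of all tables (1), and a local minimum on $\mathcal M$ is a local minimum in the whole model.

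By a *divergence* we mean a real-analytic function $d(a,b)$ on $(0,1)^2$ such that

$$d(b,b)=0,\qquad d(a,b)>0\ \text{ for }a\ne b,\qquad w(b):=\frac{\partial^2 d}{\partial b^2}(a,b)\Big|_{a=b}>0 .$$

For data $P^*\in\mathcal M$ the model is estimated by minimizing

$$D(P)=\sum_{i,j}d(P^*_{ij},P_{ij}). \tag{2}$$

The only global minimum is $P=P^*$. Maximum likelihood corresponds to the Kullback–Leibler divergence $d_{KL}(a,b)=a\log(a/b)-a+b$.

A stationary point of $D$ on $\mathcal M$ will be called a *stable point*. It is *false* if it differs from $P^*$. A stationary point with positive definite Hessian will be called a *nondegenerate minimum*, and a false stable point of this kind a *false minimum*. A false minimum survives any sufficiently small change of the data. Therefore it is also present, with probability tending to one, when $P^*$ is replaced by the frequencies in a long sample from $P^*$.

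In these terms, Theorem 3 of Schlesinger [1] (see also [2]) says that the likelihood has no false stable points. The first aim of this article is to find all divergences to which that theorem extends. The second aim is to learn whether the usual alternatives to the likelihood have false minima, and how many. Such alternatives are used for robustness and for matrix factorization [4–6], and in particular for models with hidden states [7, 8].

The closest earlier examples of multiple optima arise for other reasons. The two-state likelihood has several local maxima for suitable data outside the model [9, 10]. Weighted least squares has false minima when the weights may be chosen freely [11]. Nonnegative least-squares recovery has false minima at points where the factors contain zeros [12]. In our examples the data lie in the model, all tables are positive, and the criterion has no adjustable weights. For the model with one state, minimization of a power divergence of order $\alpha\ge1/2$ reduces to a convex problem [13], so for these orders the false minima appear with the second state. Known characterizations of the Kullback–Leibler divergence, such as [14], rest on axioms of inference. The one below rests on the stable points of a single small model.

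## 2. Uniqueness of the likelihood criterion

Put $R(a,b)=-\partial d(a,b)/\partial b$, and let $\mathbf 1$ be the vector of ones. If $P=AB^T\in\mathcal M$, where $A$ and $B$ have two columns, then the tangent vectors to $\mathcal M$ at $P$ are the matrices $FB^T+AG^T$ with total 0. Consequently $P$ is stable whenever

$$R(P^*_{ij},P_{ij})=\lambda+\sigma\rho_i\kappa_j,\qquad \rho^TP=0,\qquad P\kappa=0 \tag{3}$$

for some numbers $\lambda,\sigma$ and vectors $\rho,\kappa$.

**Theorem 1.** *For a divergence $d$ in the sense of Section 1 the following statements are equivalent:*

*(a) for all $X$, $Y$ and all $P^*\in\mathcal M$ there are no false stable points;*

*(b) for $|X|=|Y|=3$ and all $P^*\in\mathcal M$ there are no false stable points;*

*(c) $d$ is a positive multiple of $d_{KL}$.*

The implication (c)⇒(a) is Schlesinger's, and (a)⇒(b) is trivial. The new part is (b)⇒(c). To prove it we choose the stable point first and then solve (3) for the data. For the likelihood, this linear-algebraic description of critical points is familiar from [10].

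We have $R(b,b)=0$ and $\partial_aR(b,b)=w(b)>0$. So for small $s$ the equation $R(a,b)=s$ has an analytic solution

$$a=\Theta(b,s)=b+V(b)s+O(s^2),\qquad V=1/w .$$

**Lemma 1.** *Let (b) hold. Let $r,c\in\mathbb R^3$ be positive vectors with sum 1, and let $\rho,\kappa$ be nonzero vectors with $\rho^Tr=\kappa^Tc=0$. For small $\sigma$ let $\lambda$ be the small number for which the table*

$$Q_{ij}=\Theta(r_ic_j,\ \lambda+\sigma\rho_i\kappa_j) \tag{4}$$

*has total 1. Then $\det Q=0$ for all small $\sigma$.*

**Proof.** Choose $u\ne0$ orthogonal to $\mathbf 1$ and $\rho$, and $v\neq0$ orthogonal to $\mathbf 1$ and $\kappa$. For small $t\ne0$ the table $P(t)=rc^T+tuv^T$ belongs to $\mathcal M$, and $\rho^TP(t)=0$, $P(t)\kappa=0$. Put

$$Q_{ij}(t,\sigma)=\Theta\big(P_{ij}(t),\ \lambda+\sigma\rho_i\kappa_j\big),$$

where $\lambda=\lambda(t,\sigma)$ makes the total equal to 1. Since $V>0$, the implicit function theorem gives an analytic $\lambda$ with $\lambda(t,0)=0$. With the notation $V_{ij}=V(P_{ij}(t))$ we have

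$$\lambda':=\partial_\sigma\lambda(t,0)=-\frac{\sum V_{ij}\rho_i\kappa_j}{\sum V_{ij}},$$

$$J(t):=\rho^T\,\partial_\sigma Q(t,0)\,\kappa=\sum V_{ij}(\lambda'+\rho_i\kappa_j)^2>0 .$$

The inequality is strict because the products $\rho_i\kappa_j$ take both signs.

Since $Q(t,0)=P(t)$ is singular, $\det Q(t,\sigma)=\sigma\Psi(t,\sigma)$ with analytic $\Psi$. The cofactor matrix of $P(t)$ is $t(r\times u)(c\times v)^T=t\gamma\rho\kappa^T$ with a constant $\gamma\ne0$. Hence $\Psi(t,0)=t\gamma J(t)$. By the implicit function theorem the equation $\Psi=0$ has a solution $t(\sigma)=O(\sigma)$.

For small $\sigma\neq0$ put $P^*=Q(t(\sigma),\sigma)$. This table is positive and singular. Its rank is two, because

$$\mathbf 1^TP^*\mathbf 1=1,\qquad \rho^TP^*\mathbf 1=O(\sigma),\qquad \mathbf 1^TP^*\kappa=O(\sigma),\qquad \rho^TP^*\kappa=\sigma J(0)+O(\sigma^2).$$

If $t(\sigma)\ne0$, then by (3) the table $P(t(\sigma))$ is a stable point for the data $P^*$. It is false, since $\rho^TP^*\kappa\ne0$. This contradicts (b). So $t(\sigma)=0$ and $\det Q(0,\sigma)=0$. ∎

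**Proof of (b)⇒(c).** We determine $\Theta$ from Lemma 1 in two steps.

*Step 1. The function $V$ is linear.* For $0<\xi,\eta<1/2$ take

$$r=(\xi,\xi,1-2\xi),\qquad c=(\eta,\eta,1-2\eta),\qquad \mu=\frac{2\xi}{1-2\xi},\qquad \nu=\frac{2\eta}{1-2\eta},$$

$$\rho^{(1)}=\kappa^{(1)}=(1,-1,0),\qquad \rho^{(2)}=(1,1,-\mu),\qquad \kappa^{(2)}=(1,1,-\nu),$$

and let $\rho=\rho^{(1)}+\rho^{(2)}$, $\kappa=\kappa^{(1)}+\kappa^{(2)}$, $V_{ij}=V(r_ic_j)$.

Write the bilinear form (4) in the bases $\mathbf 1,\rho^{(1)},\rho^{(2)}$ and $\mathbf 1,\kappa^{(1)},\kappa^{(2)}$. Its first entry is 1, and the other entries of the first row and column are $O(\sigma)$. The remaining block is $\sigma U+O(\sigma^2)$, where

$$U_{ab}=\sum_{i,j}\rho^{(a)}_i\kappa^{(b)}_jV_{ij}(\lambda'+\rho_i\kappa_j).$$

So Lemma 1 gives $\det U=0$. The matrix $(V_{ij})$ is unchanged by exchanging its first two rows, and also by exchanging its first two columns. Therefore

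$$U_{11}=4V_{11},\qquad U_{12}=4V_{11}+2\nu^2V_{13},\qquad U_{21}=4V_{11}+2\mu^2V_{31},$$

$$U_{22}=4V_{11}+2\nu^2V_{13}+2\mu^2V_{31}+\mu^2\nu^2V_{33}-S_1^2/S_0,$$

where $S_0=\sum V_{ij}$ and $S_1=4V_{11}-2\nu V_{13}-2\mu V_{31}+\mu\nu V_{33}$. The equation $\det U=0$ becomes

$$\mu^2\nu^2S_0\,(V_{11}V_{33}-V_{13}V_{31})=V_{11}S_1^2 . \tag{5}$$

At $\xi=1/3$ we have $S_1=0$. By (5), the function $\log\big(V_{11}V_{33}/(V_{13}V_{31})\big)$ then has zero derivative in $\xi$ at this point. With $e(b)=bV'(b)/V(b)$, this derivative equals $9e(\eta/3)-9e((1-2\eta)/3)$.

So the function $e(\zeta/3)$, $0<\zeta<1$, is invariant under the map $\zeta\mapsto(1-\zeta)/2$. The iterates of this map converge to $1/3$, and hence $e$ is constant on $(0,1/3)$. By analyticity $V(b)=Cb^{e}$ on $(0,1)$.

Now the left side of (5) vanishes identically, and so

$$0=S_1=C\big(2\xi^e-\mu(1-2\xi)^e\big)\big(2\eta^e-\nu(1-2\eta)^e\big).$$

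Taking $\xi=\eta\ne1/3$ gives $e=1$. After multiplying $d$ by a positive constant we may assume that $V(b)=b$.

*Step 2. The function $\Theta$ has no higher terms.* Suppose that

$$\Theta(b,s)=b\,\big(1+s+\theta(b)s^m+O(s^{m+1})\big),$$

where $m\ge2$ and the analytic function $\theta$ is not identically zero. Take any $r,c,\rho,\kappa$ as in Lemma 1. Since $\sum r_ic_j\rho_i\kappa_j=0$, we have $\lambda=O(\sigma^m)$, and

$$\frac{Q_{ij}}{r_ic_j}=1+\lambda+\sigma\rho_i\kappa_j+\sigma^m\theta(r_ic_j)\rho_i^m\kappa_j^m+O(\sigma^{m+1}). \tag{6}$$

Let $l\neq0$ be orthogonal to $\mathbf 1$ and $\rho$, and let $l'\neq0$ be orthogonal to $\mathbf 1$ and $\kappa$. In suitable bases with third vectors $l$ and $l'$, the form (6) equals $\mathrm{diag}(1,\sigma,0)+O(\sigma^m)$. Since $2m>m+1$, the coefficient of $\sigma^{m+1}$ in its determinant is the coefficient of $\sigma^m$ in its last diagonal entry. By Lemma 1,

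$$\sum_{i,j}l_i\,l'_j\,\rho_i^m\kappa_j^m\,\theta(r_ic_j)=0. \tag{7}$$

We use (7) twice, with $c=r$, $\kappa=\rho$, $l'=l$ and arbitrary $r_1,r_2\in(0,1/2)$. The choice $\rho=(1,1,-(r_1+r_2)/r_3)$, $l=(1,-1,0)$ gives

$$\theta(r_1^2)-2\theta(r_1r_2)+\theta(r_2^2)=0 .$$

The choice $\rho=(1/r_1,-1/r_2,0)$, $l=(r_1,r_2,-r_1-r_2)$ gives, for $\tilde\theta(b)=b^{1-m}\theta(b)$,

$$\tilde\theta(r_1^2)+2(-1)^m\,\tilde\theta(r_1r_2)+\tilde\theta(r_2^2)=0 .$$

If $m$ is even, the second equation with $r_1=r_2$ shows that $\theta=0$ on $(0,1/4)$. If $m$ is odd, both equations are Jensen's equation in the variable $\log b$. Then both $\theta(b)$ and $b^{1-m}\theta(b)$ are affine in $\log b$ on $(0,1/4)$, and letting $b\to0$ again gives $\theta=0$ there. By analyticity $\theta\equiv0$, a contradiction.

So $\Theta(b,s)=b(1+s)$. This means that $R(a,b)=a/b-1$ near the diagonal, and by analyticity everywhere. Together with $d(a,a)=0$ this gives $d=d_{KL}$. ∎

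For completeness we add a short proof of Schlesinger's implication.

**Proof of (c)⇒(a).** Let $P$ be stable, and put $R_{ij}=P^*_{ij}/P_{ij}-1$. Since $\sum R_{ij}P_{ij}=0$, the matrix $(R_{ij})$ is orthogonal to all matrices $FB^T+AG^T$, whatever their total. Scaling one row or one column of $P$ is a variation of this form. It follows that $P$ and $P^*$ have the same margins $r,c$. So

$$P_{ij}=r_ic_j(1+u_iv_j),\qquad P^*_{ij}=r_ic_j(1+u^*_iv^*_j)$$

with nonzero vectors $u,v,u^*,v^*$. Variation of $u_i$ and of $v_j$ gives

$$\sum_jc_jv_jR_{ij}=0,\qquad \sum_ir_iu_iR_{ij}=0. \tag{8}$$

The function $t\mapsto\sum_jc_jv_j\big[(1+u_i^*v_j^*)/(1+tv_j)-1\big]$ strictly decreases on an interval containing $0$ and $u_i$. It vanishes at $u_i$ and equals $u_i^*\sum_jc_jv_jv_j^*$ at $0$. So this product has the same sign as $u_i$.

As $u\ne0$, the sum $\sum c_jv_jv_j^*$ is nonzero. We may assume it positive, changing the signs of $u^*$ and $v^*$ if necessary. Then $u_i^*=a_iu_i$ with $a_i>0$. Hence $\sum r_iu_iu_i^*>0$, and the same argument for the columns gives $v_j^*=b_jv_j$ with $b_j>0$.

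We finish as in the usual uniqueness proof for matrix scaling. Multiply the equations (8) by $r_iu_i\log a_i$ and $c_jv_j\log b_j$ respectively, and add them all:

$$\sum_{i,j}\frac{r_ic_ju_i^2v_j^2}{1+u_iv_j}\,(a_ib_j-1)\log(a_ib_j)=0 .$$

Every term is nonnegative. So $a_ib_j=1$ whenever $u_iv_j\ne0$, and $P=P^*$. ∎

## 3. False minima and ways of their construction

Theorem 1 leaves open whether the false stable points are only saddles. We settle this for the alpha-beta divergences [6]. Up to a change of parameters they are defined, for real $\alpha,\beta$ and all $a,b>0$, by

$$R(a,b)=b^{\beta-1}g(a/b),\qquad g(L)=\int_1^Lt^{\alpha-1}dt,\qquad d(a,a)=0 . \tag{9}$$

For them $w(b)=b^{\beta-2}$. The likelihood is the point $\alpha=\beta=1$.

The line $\beta=1$ consists of the power divergences [4]. It contains Pearson's $\chi^2$ ($\alpha=2$), the squared Hellinger distance ($\alpha=1/2$), the reverse Kullback–Leibler divergence ($\alpha=0$) and Neyman's $\chi^2$ ($\alpha=-1$). The line $\alpha=1$ contains the density power divergences [5], least squares ($\beta=2$) and the Itakura–Saito divergence ($\beta=0$).

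**Theorem 2.** *For every divergence (9) with $(\alpha,\beta)\ne(1,1)$ there is a table $P^*\in\mathcal M$ for which $D$ has a false minimum. If $\beta=1$, a $3\times3$ table suffices. If $\beta\ne1$, an $(N+1)\times(N+1)$ table suffices, where $N\ge2$ and $N^{|\beta-1|}\ge120$.*

For the orders between 0 and 1, however close to the likelihood, the false minima can be both numerous and poor.

**Theorem 3.** *Let $\beta=1$, $0<\alpha<1$, $n\ge3$ and $0<\omega<1$. There is an $n\times n$ table $P^*\in\mathcal M$ for which $D$ has at least $2^{n-2}-1$ false minima $P$, each satisfying*

$$D(P)\ \ge\ (1-\omega)\,\inf\{D(P'):\ P'\text{ is a positive table of rank one with total }1\}. \tag{10}$$

The proofs use three lemmas. The first is a standard perturbation statement. When the variable $z$ is absent, it says that a nondegenerate minimum survives a perturbation that is small in $C^2$.

**Lemma 2.** *Let $z_0$ be a nondegenerate minimum of $F(z)$, and let $\zeta_0$ be a nondegenerate minimum of $H(z_0,\cdot)$. Suppose that, as $T\to\infty$, we have $0<\delta_T\to0$ and $H_T\to H$ in $C^2$ near $(z_0,\zeta_0)$. Then for large $T$ the function $F(z)+\delta_TH_T(z,\zeta)$ has a nondegenerate minimum that tends to $(z_0,\zeta_0)$.*

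**Proof.** The map $(\nabla F+\delta_T\nabla_zH_T,\ \nabla_\zeta H_T)$ converges in $C^1$ to $(\nabla F,\nabla_\zeta H)$. The limit vanishes at $(z_0,\zeta_0)$ and has an invertible block-triangular Jacobian there. So the former map has a zero tending to this point. After the coordinates $\zeta$ are rescaled by $\delta_T^{-1/2}$, the Hessian at this zero tends to the positive definite matrix $\mathrm{diag}(\nabla^2F,\nabla_\zeta^2H)$. ∎

The second lemma treats tables in which one value of each feature is much more frequent than the others. Let $\beta=1$, and let $\mathcal Z$ be the manifold of $m\times m$ matrices of rank one with all entries greater than $-1$. For $z^*\in\mathcal Z$ and positive numbers $p_i,q_j$ put

$$E(z)=\sum_{i,j=1}^m p_iq_j\,d(1+z^*_{ij},\,1+z_{ij}). \tag{11}$$

**Lemma 3.** *There are $(m+1)\times(m+1)$ data tables $P^*_\varepsilon\in\mathcal M$ with the following properties as $\varepsilon\to0$. Any finite set of nondegenerate minima $z\ne z^*$ of $E$ on $\mathcal Z$ yields, for small $\varepsilon$, as many distinct false minima of $D$, at which $D/\varepsilon^4\to E(z)$. There are also tables of rank one at which $D/\varepsilon^4\to E(0)$.*

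**Proof.** Put $r_0=c_0=1$, $r_i=\varepsilon^2p_i$, $c_j=\varepsilon^2q_j$. Border $z$ and $z^*$ with a zero row and a zero column of index 0. Let

$$P^*_{ij}=\frac{r_ic_j(1+z^*_{ij})}{S^*},\qquad P_{ij}=\frac{r_ic_j\,e^{\varepsilon(s_i+t_j)}(1+z_{ij})}{S},\qquad s_0=t_0=0,$$

where $S^*$ and $S$ make the totals equal to 1. The triple $(s,t,z)\in\mathbb R^m\times\mathbb R^m\times\mathcal Z$ parametrizes $\mathcal M$ diffeomorphically. Indeed, $s$ and $t$ are read from column 0 and row 0, while $z_{ij}=P_{ij}P_{00}/(P_{i0}P_{0j})-1$ and $\operatorname{rank}P=1+\operatorname{rank}z$.

We have $S^*\to1$ and $S/S^*=1+O(\varepsilon^3)$. The function $d$ is homogeneous of degree one, and $d(1,1+h)=h^2/2+O(h^3)$. So the cell $(0,0)$ contributes $O(\varepsilon^6)$ to $D$, and summation over the other cells gives

$$\varepsilon^{-4}D=\tfrac12\sum_ip_is_i^2+\tfrac12\sum_jq_jt_j^2+E(z)+O(\varepsilon).$$

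As $D$ is analytic in $(\varepsilon,s,t,z)$, this holds locally uniformly together with the derivatives. Lemma 2 gives the first statement. The same expansion at $s=t=0$, $z=0$ gives the second. ∎

The third lemma produces a minimum whose diagonal entries are pulled away from zero, while its other two entries are pulled towards zero. This mechanism is known from weighted rank-one approximation [11].

**Lemma 4.** *Let $F(z)=\sum f_{ij}(z_{ij})$ be considered on $2\times2$ matrices of rank one. Suppose that at a point $z$ with nonzero entries, and for some $\Phi>0$,*

$$z_{ii}f_{ii}'=-\Phi,\quad z_{ii}^2f''_{ii}>\Phi\quad(i=1,2);\qquad z_{ij}f'_{ij}=\Phi,\quad f''_{ij}\ge0\quad(i\ne j).$$

*Then $z$ is a nondegenerate minimum.*

**Proof.** In the variables $\tau_{ij}=\log|z_{ij}|$ the constraint is linear: $\tau_{11}+\tau_{22}=\tau_{12}+\tau_{21}$. The gradient $(z_{ij}f'_{ij})$ is normal to this hyperplane. The Hessian is diagonal, with entries $z_{ij}^2f''_{ij}+z_{ij}f_{ij}'>0$. ∎

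**Proof of Theorem 3.** Here

$$d(a,b)=\frac a{1-\alpha}+\frac b\alpha-\frac{a^\alpha b^{1-\alpha}}{\alpha(1-\alpha)} .$$

We use the coordinates $z=uv^T$ with $v_1=1$, $u\ne0$, and take $z^*=u^*v^{*T}$ with positive $u^*,v^*$. The true point $(u^*,v^*)$ is always a nondegenerate minimum of (11). Call a nondegenerate minimum *mixed* if some $v_j$ is negative. A mixed minimum differs from the true point.

By induction on $m$ we construct a function (11) with $2^{m-1}-1$ mixed minima. For $m=1$ take $u^*=v^*=p_1=q_1=1$. To pass from $m$ to $m+1$, add a row and a column with

$$u^*_{m+1}=T,\qquad v^*_{m+1}=1/T,\qquad p_{m+1}=M/T,\qquad q_{m+1}=MT^{1+\alpha}.$$

The constant $M$ will be chosen first, and then $T\to\infty$. Write the new unknowns as $u_{m+1}=\xi$ and $v_{m+1}=\eta/T$. Put $\delta=MT^{\alpha-1}$. This number tends to zero because $\alpha<1$, and this is the step that fails for the likelihood.

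The new row and the new column without their common cell, and this cell itself, contribute respectively

$$\frac MT\sum_{j\le m}q_j\,d(1+Tv_j^*,\,1+\xi v_j)=K_T+\delta\,[\varphi(\xi)+o(1)],$$

$$MT^{1+\alpha}\sum_{i\le m}p_i\,d\Big(1+\frac{u_i^*}T,\,1+\frac{u_i\eta}T\Big)=\delta\,\Big[\tfrac12\sum_{i\le m} p_i(u_i^*-u_i\eta)^2+o(1)\Big],$$

$$M^2T^\alpha\, d\Big(2,\,1+\frac{\xi\eta}T\Big)=M^2T^\alpha d(2,1)+\delta\,[-C\xi\eta+o(1)] .$$

Here $C=Mg(2)$, the number $K_T=O(1)$ does not depend on the unknowns, and

$$\varphi(\xi)=-\frac1{\alpha(1-\alpha)}\sum_{j\le m}q_j\,(v_j^*)^\alpha(1+\xi v_j)^{1-\alpha}.$$

The terms $o(1)$ tend to zero locally in $C^2$ as functions of $(u,v,\xi,\eta)$, in the region where all $1+\xi v_j>0$. So, up to a constant, the new function has the form required in Lemma 2, with $F=E$ and

$$H=\varphi(\xi)+\tfrac12\sum_{i\le m}p_i(u_i^*-u_i\eta)^2-C\xi\eta .$$

Fix $(u,v)$ at the true point or at one of the mixed minima already constructed. Put $A=\sum p_iu_i^2>0$ and $B=\sum p_iu_iu_i^*$. The minimum of $H$ over $\eta$ is attained at $\eta=(B+C\xi)/A$. Up to a constant it equals

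$$h(\xi)=\varphi(\xi)-\frac{(B+C\xi)^2}{2A}.$$

The function $h$ is defined on the interval where all $1+\xi v_j>0$. This interval contains 0. Its left end is finite because $v_1=1$. Its right end is finite if $(u,v)$ is mixed.

We claim that, for large $C$, each finite end $\xi_0$ yields a nondegenerate minimum of $h$ between $\xi_0$ and $\xi_0/2$. As $\xi\to\xi_0$,

$$\varphi'(\xi)\sim C_1\operatorname{sign}(\xi_0)\,|\xi-\xi_0|^{-\alpha},\qquad \varphi''(\xi)\sim\alpha C_1|\xi-\xi_0|^{-\alpha-1},\qquad C_1>0 .$$

So $h'=\varphi'-C(B+C\xi)/A$ has the sign of $\xi_0$ near $\xi_0$. For large $C$ it has the opposite sign at $\xi_0/2$. Let $\xi$ be a zero of $h'$ between these points. For large $C$ it satisfies

$$|\varphi'(\xi)|=\frac{C\,|B+C\xi|}A\ge\frac{C^2|\xi_0|}{4A}.$$

Hence $\xi\to\xi_0$ and $\varphi''(\xi)/|\varphi'(\xi)|\to\infty$ as $C\to\infty$. It follows that $h''(\xi)=\varphi''(\xi)-C^2/A>0$ for large $C$, which proves the claim. The corresponding $\eta$ has the sign of $\xi_0$.

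Fix $M$ so large that this holds for all the finitely many points $(u,v)$ under consideration, and apply Lemma 2. Every mixed minimum yields two new minima, and they stay mixed. The true point yields one new minimum, from the left end. It has $v_{m+1}<0$, so it is mixed too. These minima have distinct limits, so they are distinct for large $T$. Their number is $2(2^{m-1}-1)+1=2^m-1$, and the induction is complete.

At all these minima, and also at $z=0$, the new function equals $M^2T^\alpha d(2,1)+O(1)$. So for large $T$ each of them satisfies $E(z)>(1-\omega)E(0)$. Lemma 3 with $m=n-1$ now gives the theorem. ∎

**Proof of Theorem 2.** The case $\beta=1$, $0<\alpha<1$ follows from Theorem 3 with $n=3$.

For the other power divergences we apply Lemmas 3 and 4 with $m=2$. Put $L_{ij}=(1+z^*_{ij})/(1+z_{ij})$. The terms of (11) have the derivatives

$$f'_{ij}=-p_iq_j\,g(L_{ij}),\qquad f''_{ij}=\frac{p_iq_jL_{ij}^\alpha}{1+z_{ij}} .$$

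It suffices to find $z,z^*\in\mathcal Z$ such that $z_{ij}g(L_{ij})$ is positive on the diagonal and negative off it, and

$$g(L_{11})\,g(L_{22})=g(L_{12})\,g(L_{21}), \tag{12}$$

$$e_i:=\frac{|z_{ii}|\,L_{ii}^\alpha}{(1+z_{ii})\,|g(L_{ii})|}>1,\qquad i=1,2. \tag{13}$$

Indeed, by (12) the positive matrix with entries $1/|z_{ij}g(L_{ij})|$ has rank one. We take these entries as $p_iq_j$, and Lemma 4 applies with $\Phi=1$.

*Case $\beta=1$, $\alpha>1$.* Let $A=1/(\alpha-1)$, let $T$ be large, and for $1/2\le\theta<1$ put

$$z^*=\begin{pmatrix}T&1\\1&1/T\end{pmatrix},\qquad z=\begin{pmatrix}A&-\sqrt{A\theta/T}\\-\sqrt{A\theta/T}&\theta/T\end{pmatrix}.$$

All $L_{ij}$ exceed 1, so the signs are as required. We have $e_1=L_{11}^\alpha/(L_{11}^\alpha-1)>1$. From $g(L)\le(L-1)L^{\alpha-1}$ we get $e_2\ge\theta L_{22}/(1-\theta)>1$.

As $T\to\infty$, the right side of (12) tends to $g(2)^2$ uniformly in $\theta$. The left side has order $T^{\alpha-1}\to\infty$ at $\theta=1/2$, and for fixed $T$ it tends to 0 as $\theta\to1$. So for large $T$ some $\theta$ satisfies (12).

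*Case $\beta=1$, $\alpha\le0$.* For $0<\theta<1/5$ put

$$z^*=(1-\theta)\begin{pmatrix}-1&1\\1&-1\end{pmatrix},\qquad z=-\frac45\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$

Then $L_{ii}=5\theta<1$ and $L_{12}=L_{21}=10-5\theta>1$, so the signs are as required. On this interval $-g(5\theta)$ decreases from $+\infty$ to 0. So for some $\theta$ it equals $g(10-5\theta)$, and this gives (12). Since $L_{ii}^\alpha\ge1$ and $g(10-5\theta)\le\log10$, we get $e_i\ge4/\log 10>1$.

*Case $\beta\ne1$, any $\alpha$.* Let $r=\big(\tfrac12,\tfrac1{2N},\dots,\tfrac1{2N}\big)\in\mathbb R^{N+1}$. Equip vectors and matrices with the Euclidean norms

$$\|f\|^2=\sum r_i^{\beta-2}f_i^2,\qquad \|Y\|^2=\sum(r_ir_j)^{\beta-2}Y_{ij}^2 .$$

Let $\mathcal H$ be the space of vectors with zero sum. Write $r=h+r^\perp$, with $h\in\mathcal H$ and $r^\perp$ orthogonal to $\mathcal H$. The vector $(r_i^{2-\beta})$ is normal to $\mathcal H$, so $\|r^\perp\|^2=1/\sum r_i^{2-\beta}$. Hence

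$$\Lambda:=\frac{\|r\|^2}{\|r^\perp\|^2}=\sum_i r_i^\beta\cdot\sum_i r_i^{2-\beta}=\frac{2+N^{\beta-1}+N^{1-\beta}}4>30 .$$

Consider the tables

$$P^*=rr^T+\varepsilon Z^*,\qquad P=(r+\varepsilon s)(r+\varepsilon t)^T+\varepsilon Z,$$

where $s,t\in\mathcal H$, and $Z,Z^*$ are matrices of rank one with zero row and column sums. For small $\varepsilon>0$ both tables lie in $\mathcal M$. The triple $(s,t,Z)$ gives coordinates on $\mathcal M$, since it records the margins of $P$ and the difference between $P$ and their product. As $\varepsilon\to0$, locally uniformly together with the derivatives,

$$2\varepsilon^{-2}D\ \to\ \|sr^T+rt^T+Z-Z^*\|^2. \tag{14}$$

By Lemma 2 it suffices to find a nondegenerate minimum of (14) with $Z\ne Z^*$.

Take an orthonormal basis of $\mathcal H$ whose first vector is $h/\|h\|$. In this basis let $Y_{ab}$, $s_a$, $t_a$ be the coordinates of $Z-Z^*$, $\|r^\perp\|s$ and $\|r^\perp\|t$. With Kronecker's symbol $\delta_{ab}$, the limit (14) equals

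$$\sum_a(s_a^2+t_a^2)+\sum_{a,b}\Big(Y_{ab}+\sqrt{\Lambda-1}\,(s_a\delta_{b1}+t_b\delta_{a1})\Big)^2 .$$

This is a strictly convex quadratic function of $(s,t)$, and its minimum is

$$\frac{Y_{11}^2}{2\Lambda-1}+\sum_{a>1}\frac{Y_{a1}^2+Y_{1a}^2}\Lambda+\sum_{a,b>1}Y_{ab}^2 .$$

In the coordinate matrices of $Z$ and $Z^*$ divide the first row, and then the first column, by $\sqrt\Lambda$. This gives $N\times N$ matrices $z,z^*$ of rank one, and the last expression becomes

$$W(z_{11}-z_{11}^*)^2+\sum_{(a,b)\ne(1,1)}(z_{ab}-z^*_{ab})^2,\qquad W=\frac{\Lambda^2}{2\Lambda-1}>15 . \tag{15}$$

Since $2(1+\sqrt3)^2<15$, the equation $W(\theta-1)=2\big(1+\sqrt{3\theta/2}\big)^2$ has a root $\theta\in(1,2)$. Define $\tau>0$ by $\tau^2=2\big(1+\sqrt{3\theta/2}\big)$. Let $z^*$ and $z$ vanish outside their upper left $2\times2$ blocks, which are respectively

$$\begin{pmatrix}\theta&\tau\sqrt{3\theta/2}\\ \tau\sqrt{3\theta/2}&3\tau^2/2\end{pmatrix},\qquad \begin{pmatrix}1&-\tau\\-\tau&\tau^2\end{pmatrix}.$$

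Within this block Lemma 4 applies to (15) with $\Phi=\tau^4=2W(\theta-1)$. Its two strict inequalities read $2W>\Phi$ and $2\tau^4>\Phi$.

Finally, write a nearby matrix of rank one as $(u',u'')(v',v'')^T$, with $u',v'\in\mathbb R^2$. The cells outside the block add $|u''|^2|v'|^2+|u'|^2|v''|^2+|u''|^2|v''|^2$ to (15). So the minimum is nondegenerate in the remaining directions too. ∎

These proofs use rare values or weak dependence, and they give no lower bound on the absolute size of $D$ at a false minimum. Such minima can, however, occur in quite ordinary tables.

To show this, note first that for $\beta=1$, $\alpha\neq1$ the condition on the total of $P$ is immaterial. The function $D(tP)$ has positive second derivative in $t>0$, and

$$\min_{t>0}D(tP)=\frac{\big(1+\alpha(\alpha-1)D(P)\big)^{1/\alpha}-1}{\alpha-1},$$

with the value $1-e^{-D(P)}$ for $\alpha=0$. The right side has positive derivative with respect to $D(P)$. So, up to a factor, the nondegenerate minima on $\mathcal M$ are those on the set of all positive matrices of rank two. In particular, our examples with $\beta=1$ also hold for nonnegative matrix factorization of rank two.

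**Example.** For Neyman's criterion $d=(a-b)^2/(2a)$ consider the following table of 160 observations and the following fit:

$$\begin{pmatrix}40&20&20\\20&1&19\\20&19&1\end{pmatrix},\qquad\begin{pmatrix}40&20&20\\20&1.9&1.9\\20&1.9&1.9\end{pmatrix}.$$

Both have rank two. Let $G$ have the columns $(1,0,0)$, $(0,1,1)$, $(0,1,-1)$. The matrices of rank two near the fit are

$$G\begin{pmatrix}S&f'\\f^T&f^TS^{-1}f'\end{pmatrix}G^T,$$

with $S$ near $\begin{pmatrix}40&20\\20&1.9\end{pmatrix}$ and small $f,f'\in\mathbb R^2$. The increment of $D$ has no linear part. Its quadratic part is a positive definite form in the increment of $S$, plus

$$\frac{f_1^2+f_1'^2}{20}+(f_2+f_2')^2+\frac{(f_2-f_2')^2}{19}-\frac{1.9f_1f_1'-20(f_1f_2'+f_2f_1')+40f_2f_2'}{90}.$$

This form is symmetric under the exchange of $f$ and $f'$, so it suffices to check it for $f'=f$ and for $f'=-f$. There it equals respectively

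$$\frac{7.1f_1^2+40f_1f_2+320f_2^2}{90},\qquad \frac{10.9f_1^2-40f_1f_2+(40+360/19)f_2^2}{90},$$

and both forms are positive definite. So the normalized fit is a false minimum. It assigns probability about 0.06 to the lower right block, whose true probability is 0.25.

The results may be summarized as follows, always for positive data from the model (1):

a). Among the divergences of Section 1, Schlesinger's theorem holds exactly for the multiples of $d_{KL}$.

b). In the alpha-beta family, even the weaker statement that every local minimum on $\mathcal M$ is global holds only for $d_{KL}$.

c). For power divergences of order $0<\alpha<1$, the number of false minima can grow exponentially with the number of feature values. Local optimality then guarantees no fixed relative improvement over the model with independent features.

Statements a) and b) depend on the fitted table being a probability distribution. If its total is left free, least squares also has no false stable points of rank two, as the singular value decomposition shows. We have not classified the divergences in that setting. Nor have we determined which divergences outside the family (9) have false minima rather than only false stable points.
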